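\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{rem}[theo]{Remark}
\def\bX{\mathbf{X}}
\def\bx{\mathbf{x}}
\def\R{\mathbb{R}}

\begin{document}

\title{\bf A Short Proof of Identification in the Heteroscedastic
Nonparametric Transformation Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Kloodt's identification theorem for nonparametric transformation models with
heteroscedastic errors is proven by elementary calculus, under the same
assumptions and with all its explicit formulas. The model itself supplies one
solution of the underlying differential equation, and dividing by this solution
replaces the uniqueness theory of initial value problems.
\end{abstract}

\section{Introduction}

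Suppose that a real response $Y$ and an $\R^{d_X}$-valued regressor $\bX$ are
linked by
\begin{equation}\label{model}
h(Y)=g(\bX)+\sigma(\bX)\varepsilon,
\end{equation}
where $h$ is strictly increasing, $\sigma$ is positive and the error
$\varepsilon$ is standardized and independent of $\bX$. How much of
$h,g,\sigma$ and the law of $\varepsilon$ can be recovered from the law of
$(Y,\bX)$? One may always pass from $(h,g,\sigma)$ to $(ch+d,cg+d,c\sigma)$
with $c>0$. The best possible answer is therefore that everything can be
recovered once location and scale of $h$ are fixed. The model is then called
identified.

Parametric transformations of the response go back at least to \citet{BC1964}.
For an unspecified $h$ and constant $\sigma$, identification was obtained by
\citet{Hor1996} when $g$ is linear, and by \citet{EHN2004} and \citet{CKC2015}
for general $g$. These authors recover $h$ by integrating a quotient of partial
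derivatives of the conditional distribution function. \citet{NNvK2016} studied
heteroscedastic errors with a parametric $h$. The fully nonparametric
heteroscedastic case is due to \citet[Theorem 2.1]{Klo2020a}, see also
\citet{Klo2019}. There, the quotient leads to a differential equation for $h$
with a singular point $y_0$ and an unknown coefficient $B$. Kloodt derives a
uniqueness theorem from Gronwall's inequality and applies it on compact
intervals. He exhausts each side of $y_0$ by moving first the end point and
then the initial point, and joins the two pieces. Uniqueness of $B$ is shown by
contradiction, through a comparison of powers of $h$. To my knowledge, no
simpler proof has appeared.

The proof given here starts from the observation that $H=h-h(y_0)$ already
solves the homogeneous equation on the whole line, and that $H'(y_0)>0$. Every
other solution is a constant multiple of $H$ on each side of $y_0$, and
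differentiability at $y_0$ makes the two constants equal. This gives existence
and uniqueness at once, and each exponential in the explicit formulas becomes a
ratio of values of $H$. Gronwall's inequality, the uniqueness theorem, the
exhaustion and the comparison of powers all drop out.

Several ingredients are not new. Identity \eqref{lambda} and the evaluation of
a limit by comparing $h$ at $y_0+t$ and $y_0-t$ come from \citet{Klo2020a}. The
formula $B=-\lambda'(y_0)$ is derived in \citet[Section 2.3]{Klo2020b} by means
of $h''$, which the assumptions of the theorem do not provide. It is shown
below that $h''$ is not needed. Dividing by a known solution is the textbook
device for linear equations. The argument at $y_0$ is an elementary instance of
the principle that a linearizing coordinate is determined by its derivative at
the fixed point, see \citet{Koe1884} and \citet{KR2021}. No result of these
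papers is assumed.

Section \ref{idea} contains the assumptions, the basic identity and the
theorem. Section \ref{conclusion} concludes, and the proof is completed in the
Appendix.

\section{The Idea and the Result}\label{idea}

The assumptions are those of \citet{Klo2020a}. Write $F(y|\bx)$ for the
conditional distribution function of $Y$ given $\bX=\bx$, and
$\partial_y,\partial_1$ for the derivatives in $y$ and $x_1$.
\begin{enumerate}[label=(\textbf{A\arabic*})]
\item\label{A1} Equation \eqref{model} holds with a strictly increasing
$h:\R\to\R$ and functions $g:\R^{d_X}\to\R$ and
$\sigma:\R^{d_X}\to(0,\infty)$.
\item\label{A2} The error $\varepsilon$ has mean $0$ and variance $1$ and is
independent of $\bX$.
\item\label{A3} The functions $h,g,\sigma$ are of class $C^1$, and
$\varepsilon$ has a continuous density $f_\varepsilon$.
\item\label{A4} $F$ is of class $C^1$. There is a weight function $v\geq0$ such
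that $\partial_yF>0$ on $\R\times\operatorname{supp}(v)$, the integrals
\[
A:=\int v\,\Big(\partial_1g-g\,\frac{\partial_1\sigma}{\sigma}\Big)\,d\bx,
\qquad
B:=\int v\,\frac{\partial_1\sigma}{\sigma}\,d\bx
\]
exist in $\R$, and $B\neq0$.
\end{enumerate}
As in that paper, $F$ is regarded as known, and hence so is the
function\footnote{If only the law of $(Y,\bX)$ is given, it is understood that
$v$ vanishes outside the support $S$ of $\bX$ and that $g,\sigma$ are sought on
$S$. Then $\lambda$ does not depend on the $C^1$ version of $F$. Indeed, two
such versions agree for $\bx\in S$. On each line $\ell$ parallel to the
$x_1$-axis, their $x_1$-derivatives therefore agree on $S\cap\ell$, except
possibly at its countably many isolated points.}
\[
\lambda(y):=\int v(\bx)\,\frac{\partial_1F(y|\bx)}{\partial_yF(y|\bx)}\,d\bx .
\]

\subsection{The Transformation Function as a Particular Solution}

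By independence, $F(y|\bx)=F_\varepsilon(e)$, where $F_\varepsilon$ is the
distribution function of $\varepsilon$ and $e=(h(y)-g(\bx))/\sigma(\bx)$. Thus
\[
\partial_yF=\frac{f_\varepsilon(e)}{\sigma}\,h'(y),\qquad
\partial_1F=-\frac{f_\varepsilon(e)}{\sigma}
\Big(\partial_1g+(h(y)-g)\frac{\partial_1\sigma}{\sigma}\Big).
\]
Since $B\neq0$, the support of $v$ is not empty, so \ref{A4} gives $h'>0$ on
$\R$. On this support,
\begin{equation}\label{pointwise}
-h'(y)\,\frac{\partial_1F}{\partial_yF}
=\Big(\partial_1g-g\,\frac{\partial_1\sigma}{\sigma}\Big)
+h(y)\,\frac{\partial_1\sigma}{\sigma},
\end{equation}
and integration against $v$ yields
\begin{equation}\label{lambda}
\lambda(y)=-\frac{A+Bh(y)}{h'(y)}.
\end{equation}
Hence $\lambda$ is continuous and has at most one root $y_0$. The theorem is
formulated in terms of this root and so presupposes it, here as in
\citet{Klo2020a}; see Remark \ref{root}. Put $H:=h-h(y_0)$. Since
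$A=-Bh(y_0)$, one obtains
\begin{equation}\label{key}
\lambda=-B\,\frac{H}{H'},\qquad\text{where }H\in C^1(\R),\quad H(y_0)=0,\quad
H'>0.
\end{equation}
All assertions about $h$ and $B$ will be read off from this line.

\subsection{Uniqueness of the Coefficient and of the Solution}

By \eqref{key} and the continuity of $H'$,
\begin{equation}\label{slope}
\frac{\lambda(y)-\lambda(y_0)}{y-y_0}
=-\frac{B}{H'(y)}\cdot\frac{H(y)}{y-y_0}\longrightarrow-B
\qquad(y\to y_0).
\end{equation}
So $B=-\lambda'(y_0)$ is identified, although $\lambda$ need not be
differentiable anywhere else.

The coefficient $A$ changes with the location and scale of $h$. It is therefore
replaced by an arbitrary number $a$, and \eqref{lambda} is viewed as a problem
for an unknown function $k$:
\begin{equation}\label{ivp}
k'(y)=-\frac{a+Bk(y)}{\lambda(y)}\quad(y\neq y_0),\qquad k(y_1)=\alpha.
\end{equation}
A solution is called global if it is defined and differentiable on all of $\R$.
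The following is Theorem 2.1 of \citet{Klo2020a}, where $a$ and $k$ are again
denoted by $A$ and $h$.

\begin{theo}\label{main}
Assume \ref{A1}--\ref{A4} and let $y_2<y_0<y_1$, where $\lambda(y_0)=0$. Then
the limit
\[
L:=\lim_{t\searrow0}\,\exp\bigg(B\bigg(\int_{y_2}^{y_0-t}\frac{du}{\lambda(u)}
-\int_{y_1}^{y_0+t}\frac{du}{\lambda(u)}\bigg)\bigg)
\]
exists, and the following holds.
\begin{enumerate}[label=\alph*)]
\item For all $a\in\R$ and $\alpha>-a/B$, problem \eqref{ivp} has exactly one
solution on $(y_0,\infty)$ and exactly one global solution. Both are given by
\begin{equation}\label{global}
k(y)=\begin{cases}
\frac1B\Big[(a+B\alpha)\exp\Big(-B\int_{y_1}^y\frac{du}{\lambda(u)}\Big)-a\Big],
&y>y_0,\\[2mm]
-\frac aB,&y=y_0,\\[2mm]
\frac1B\Big[(a+B\alpha_2)\exp\Big(-B\int_{y_2}^y\frac{du}{\lambda(u)}\Big)-a\Big],
&y<y_0,
\end{cases}
\end{equation}
with
\begin{equation}\label{alpha2}
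\alpha_2=-\frac{(a+B\alpha)L+a}{B}.
\end{equation}
The condition $\lim_{y\searrow y_0}k'(y)=\lim_{y\nearrow y_0}k'(y)=k'(y_0)$
holds for this value of $\alpha_2$ and for no other.
\item If in addition $k(y_0)=0$ and $\alpha=1$, then $\alpha_2=-L$ and
\begin{equation}\label{normalized}
k(y)=\frac{h(y)-h(y_0)}{h(y_1)-h(y_0)}=\begin{cases}
\exp\Big(-B\int_{y_1}^y\frac{du}{\lambda(u)}\Big),&y>y_0,\\[2mm]
0,&y=y_0,\\[1mm]
\alpha_2\exp\Big(-B\int_{y_2}^y\frac{du}{\lambda(u)}\Big),&y<y_0.
\end{cases}
\end{equation}
\end{enumerate}
Furthermore, $B=-\lambda'(y_0)$ is unique, and
\[
g(\bx)=E[h(Y)|\bX=\bx],\qquad
\sigma(\bx)=\sqrt{\operatorname{Var}(h(Y)|\bX=\bx)}.
\]
In particular, the constraints $h(y_0)=0$ and $h(y_1)=1$ identify the model.
\end{theo}

The proof is in Appendix \ref{proof}. It does not use the next two remarks,
which concern the scope of the statement.

\begin{rem}\label{root}\normalfont
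The root $y_0$ exists whenever $f_\varepsilon>0$ on $\R$, a property that is
invoked in the proof of \citet{Klo2020a}. In that case $h(Y)$ is unbounded in
both directions, so the continuous function $h$ takes the value $-A/B$.

Contrary to a statement in Section 2.1 of that paper, \ref{A1}--\ref{A4} alone
do not guarantee a root, and without one identification can fail. Let $Y=X+Z$
with independent standard normal $X$ and $Z$, and let $v$ be the indicator of
$[0,1]$. For $c>0$, let $m_c$ and $s_c$ be the mean and standard deviation of
$e^{cZ}$. Then
\[
e^{cY}=m_ce^{cX}+s_ce^{cX}\,\frac{e^{cZ}-m_c}{s_c}.
\]
The lognormal density is continuous on $\R$, and $F(y|x)=\Phi(y-x)$ with the
standard normal distribution function $\Phi$. So \ref{A1}--\ref{A4} hold for
every $c>0$, with $h(y)=e^{cy}$, $A=0$, $B=c$ and $\lambda\equiv-1$. Thus the
existence of $y_0$ cannot be dropped from the theorem.
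\end{rem}

\begin{rem}\normalfont
If one representation of $F$ meets the hypotheses of Theorem \ref{main}, then
any other representation $(\tilde h,\tilde g,\tilde\sigma,\tilde\varepsilon)$
with \ref{A1}--\ref{A3} meets them with the same $v$. Indeed,
$v\,\partial_1F/\partial_yF$ is integrable for each $y$. Applying
\eqref{pointwise} to the second representation at two values of $y$ therefore
shows that its integrals $\tilde A$ and $\tilde B$ exist. If $\tilde B$ were
zero, then $\lambda=-\tilde A/\tilde h'$ would vanish everywhere or nowhere,
whereas it has exactly one root. By \eqref{normalized}, it follows that
$\tilde h=ch+d$ with $c>0$. Any other constraints that fix $c$ and $d$, such as
prescribing $h$ at two points, identify the model as well.
\end{rem}

\section{Conclusion and Outlook}\label{conclusion}

Identification of model \eqref{model} rests on the identity $\lambda=-BH/H'$.
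The slope of $\lambda$ at its root gives $B$, division by $H$ gives all
solutions of the differential equation, and integration of $H'/H$ gives the
explicit formulas. Only \eqref{key} enters these steps, so they apply unchanged
to the variants mentioned by \citet{Klo2020a} in which $x_1$ is replaced by
another coordinate or $v$ by a point mass. The inequality $h'(y_0)>0$ is used
both for $B$ and for passing through $y_0$. A transformation whose derivative
vanishes there would call for a different argument.

\appendix
\section{Proof of Theorem \ref{main}}\label{proof}

By \eqref{key}, $H$ has the sign of $y-y_0$, and $-B/\lambda=H'/H$ for
$y\neq y_0$.

\medskip\noindent
\textbf{The solutions.} With $K:=a+Bk$, the differential equation in
\eqref{ivp} reads $K'=KH'/H$, that is,
\[
(K/H)'=0.
\]
Its solutions are therefore exactly $K=c_+H$ on $(y_0,\infty)$ and $K=c_-H$ on
$(-\infty,y_0)$ with constants $c_\pm$, and the initial condition means
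$c_+=(a+B\alpha)/H(y_1)$. Continuity at $y_0$ means $K(y_0)=0$. The one-sided
derivatives of $K$ at $y_0$ are then $c_\pm H'(y_0)$, and they agree if and
only if $c_-=c_+$. Hence
\begin{equation}\label{affine}
a+Bk=(a+B\alpha)\,\frac{H}{H(y_1)}
\end{equation}
defines the unique solution, both on $(y_0,\infty)$ and globally. It is of
class $C^1$ because $H$ is.

\medskip\noindent
\textbf{The formulas.} For $y$ and $z$ on the same side of $y_0$, integration
of $H'/H$ gives
\begin{equation}\label{ratio}
\exp\bigg(-B\int_z^y\frac{du}{\lambda(u)}\bigg)=\frac{H(y)}{H(z)}.
\end{equation}
Since $H(y_0\pm t)/t\to\pm H'(y_0)\neq0$, it follows that
\[
L=\lim_{t\searrow0}\,\frac{H(y_2)}{H(y_0-t)}\cdot\frac{H(y_0+t)}{H(y_1)}
=-\frac{H(y_2)}{H(y_1)}.
\]
By \eqref{ratio}, the function \eqref{global} with an arbitrary $\alpha_2$ has
$K(y_0)=0$, the constant $c_+$ found above, and $c_-=(a+B\alpha_2)/H(y_2)$. So
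$c_-=c_+$ holds if and only if $a+B\alpha_2=-(a+B\alpha)L$, which is
\eqref{alpha2}. This proves a). In b), the condition $k(y_0)=0$ means $a=0$.
Inserting $a=0$ and $\alpha=1$ in \eqref{global}, \eqref{alpha2} and
\eqref{affine} gives the claim.

\medskip\noindent
\textbf{Identification.} The formula for $B$ is \eqref{slope}. Those for $g$
and $\sigma$ follow from \ref{A2} by taking the conditional mean and variance
in \eqref{model}. Thus $\lambda$ determines $y_0$, $B$, $L$ and, by
\eqref{normalized}, the function $h$ with $h(y_0)=0$ and $h(y_1)=1$. This in
turn determines $g$, $\sigma$ and the law of
$\varepsilon=(h(Y)-g(\bX))/\sigma(\bX)$.\hfill$\square$

\end{document}
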